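\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Every high-rate regular LDPC code of fixed column weight at least five and girth at least six has a small trapping set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many worst case errors bit flipping can correct on the best $(\gamma,\rho)$ regular LDPC code without four-cycles, when the column weight $\gamma\geq 5$ is fixed and the row weight $\rho$ is large. Let $a=\lceil\gamma/2\rceil$. For every $\epsilon>0$ and all large $\rho$, every such code of length $n$ has a trapping set, that is, a nonzero fixed point of the decoder, of size $O(1+n\rho^{-a/(a-2)+\epsilon})$. No randomness, expansion or layered structure is assumed. The exponent is optimal, since long random codes correct $\Omega(n\rho^{-a/(a-2)})$ errors. The minimum distance of those codes is larger by a power of $\rho$. The results cover serial and parallel bit flipping, with no flips on ties, and the Gallager B algorithm with the same threshold.
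\end{abstract}

\section{Introduction}
A low-density parity-check (LDPC) code is used with an iterative decoder, and the number of errors that this decoder is certain to correct depends on the Tanner graph. Code designers therefore look for graphs that avoid the small configurations on which the decoder stalls. It is natural to ask how much such a search can achieve at a given column weight and rate.

Many positive results are known for the hard decision algorithms that go back to Gallager \cite{gallager}. Zyablov and Pinsker \cite{zyablov} proved that bit flipping corrects a linear number of errors on almost all regular codes of column weight $\gamma\geq5$. Sipser and Spielman \cite{spielman} derived such guarantees from expansion. Burshtein and Miller \cite{miller} carried the expansion argument over to message passing, and Burshtein \cite{burshtein} improved the fractions for random codes.

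Less is known in the other direction. Chilappagari and Vasi\'c \cite{three} showed that codes of column weight three cannot correct a linear number of errors under these algorithms. For general $\gamma$, Chilappagari, Nguyen, Vasi\'c and Marcellin \cite{source,journal} bounded the error correction capability from below by the Moore bound and from above by the order of cage graphs. Their upper bound says that \emph{some} code of a given girth has a small trapping set. It does not limit what a well designed code can do. For $\gamma\geq5$ we know of no earlier upper bound that holds for \emph{every} regular code without four-cycles and has a better exponent than the bound on the minimum distance.

In this paper we prove such a bound, with the optimal exponent. Fix $\gamma\geq5$ and let $a=\lceil\gamma/2\rceil$. For large $\rho$, every $(\gamma,\rho)$ regular Tanner graph with $n$ variable nodes and no four-cycles has a trapping set of size
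\[
O\big(1+n\rho^{-a/(a-2)+\epsilon}\big).
\]
A standard expansion argument shows that random codes attain this exponent. The best fraction of errors correctable on long codes of this class is therefore $\rho^{-a/(a-2)+o(1)}$. For $\gamma=5$ it is $\rho^{-3+o(1)}$, while the relative distance of a random code is at least of order $\rho^{-5/3}$. Neither large girth nor algebraic structure can close this gap. The upper bound also allows irregular check degrees whose average is a fixed fraction of their maximum.

The difficulty lies in a distinction drawn in \cite{source}. In a \emph{potential} trapping set no corrupt variable is flipped. In a trapping set no correct variable is flipped either. Small potential trapping sets follow at once from the Moore bound for hypergraphs, which was studied in \cite{naor}, conjectured by Feige \cite{feige}, proved up to logarithmic factors in \cite{gkm,hkm} and proved in full in \cite{bandeira,hastings}. But the unsatisfied checks of such a set can cause correct variables to flip, and a single such flip can start to unravel the set. We must exclude this everywhere in an arbitrary graph.

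We do so by generating many error patterns whose syndromes are harmless apart from a small residue. Two patterns have the same residue, and it cancels in their sum. The patterns come from a random walk in a Kikuchi graph. These graphs were introduced in \cite{wein} and applied to even covers in \cite{gkm}. We take from \cite{gkm,hkm} the pairing of variables when $a$ is odd, and from \cite{hkm} the idea of deleting atypical edges. The new ingredients are a walk in which every step has a bounded number of ancestors, and a condition on each of two patterns separately which ensures that their sum leads to a fixed point.

Section \ref{prelim} sets up the decoders and trapping sets. Section \ref{lower} gives the lower bound for random codes. Section \ref{upper} proves the main theorem, and Section \ref{discussion} describes its limits.

\section{Preliminaries}\label{prelim}
We fix the notation, describe three decoders, and relate their fixed points to even covers.

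\subsection{Graph Theory Notation}
A Tanner graph $G=(V\cup C,E)$ is a simple bipartite graph with $n=|V|$ variables and $m=|C|$ checks. It is $\gamma$-left regular if every variable has degree $\gamma$, and $(\gamma,\rho)$ regular if in addition every check has degree $\rho$. For $S\subseteq V$, let $N(S)$ be the set of checks with a neighbor in $S$, and let $\partial S$ be the set of checks with an odd number of neighbors in $S$. We write $+$ for symmetric difference, so that $\partial(S+S')=\partial S+\partial S'$.

We call $S$ \emph{connected}, a \emph{tree} or a \emph{forest} if the subgraph on $S\cup N(S)$ has that property. The \emph{components} of $S$ are defined in the same way. A check lies in the component $S_i$ if it belongs to $N(S_i)$. If $G$ has no four-cycles, then two distinct checks have at most one common neighbor. We use this fact throughout Section \ref{upper}.

\subsection{Decoding Algorithms}
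Fix $\gamma\geq5$ and an integer threshold $b$ with $\gamma/2<b\leq\gamma-2$. Put
\[
a=\gamma+1-b,\qquad\text{so that}\qquad 3\leq a\leq b .
\]
The majority rule used in \cite{source} is $b=\lfloor\gamma/2\rfloor+1$, for which $a=\lceil\gamma/2\rceil$. If $S$ is the set of corrupt variables, then $\partial S$ is the set of unsatisfied checks. A variable is \emph{unstable} if at least $b$ of its checks are unsatisfied.
\begin{itemize}
\item \emph{Parallel bit flipping} flips all unstable variables in each round.
\item \emph{Serial bit flipping} flips one unstable variable at a time. Each flip decreases $|\partial S|$, because $b>\gamma/2$.
\item In the \emph{Gallager B algorithm}, each variable first sends its received bit to its checks. A check sends to each neighbor the sum of the messages from its other neighbors. A variable then sends to a check $c$ the complement of its received bit if at least $b$ of the messages from its other checks disagree with that bit, and otherwise sends the received bit. Its estimate is formed by the same rule from all $\gamma$ messages.
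\end{itemize}
A pattern is corrected if all estimates are correct from some time on. For the serial algorithm we require this for every order of flips. For any one of the three algorithms, $t(G)$ denotes the largest $t$ such that all patterns of at most $t$ errors are corrected.

\subsection{Trapping Sets and Even Covers}
\begin{defn}
A nonempty set $T\subseteq V$ is a \emph{trapping set} if every variable of $G$ has fewer than $b$ checks in $\partial T$. It is a \emph{potential trapping set} if this holds for every variable of $T$.
\end{defn}

For the majority rule these are the notions of \cite[Section IV]{source}. If the errors form a trapping set $T$, then neither flipping algorithm makes a move. In the first iteration of Gallager B, a check disagrees with a received bit exactly when it is unsatisfied, so no message or estimate ever changes. Hence $t(G)<|T|$ for all three algorithms.

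An \emph{even cover} of a hypergraph is a nonempty set of hyperedges that covers each vertex an even number of times. The next theorem explains our exponent. It is not used in the proofs.

\begin{te}[\cite{hastings}; see also \cite{bandeira}]
There are absolute constants $C_1,C_2$ such that, for $a\geq3$ and $1\leq\ell\leq m$, every $a$-uniform hypergraph with $m$ vertices and more than $C_1m^{a/2}/\ell^{a/2-1}$ hyperedges has an even cover of size at most $C_2\ell\log(em/\ell)$.
\end{te}

\textit{Notes:}
\begin{enumerate}
\item Select $a$ checks of each variable of a $(\gamma,\rho)$ regular graph with $\rho$ large. The theorem gives a set of $O((1+n\rho^{-a/(a-2)})\log\rho)$ variables whose selected checks cancel.
\item Suppose the checks form $\gamma$ layers and each variable has one check in each layer. Selecting $a$ whole layers then gives a trapping set, since all unsatisfied checks lie in the other $b-1$ layers.
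\item In a general graph one can mark a random half of the checks and keep the variables with exactly $a$ marked checks. This gives a potential trapping set of the same order, but it gives no control over the discarded variables.
\end{enumerate}

\section{Expansion, Column Weight and Row Weight}\label{lower}
This section shows that the exponent $a/(a-2)$ can be attained. The method is that of \cite{zyablov,spielman,miller}. We give the details because the exponent depends on the exact amount of expansion required.

\begin{defn}
The \emph{excess} of $S\subseteq V$ is
\[
e(S)=\gamma|S|-|N(S)|=\sum_{c\in N(S)}(d_S(c)-1),
\]
where $d_S(c)$ is the number of neighbors of $c$ in $S$.
\end{defn}

If every variable of $S$ has at least $j$ checks with another neighbor in $S$, then $e(S)\geq j|S|/2$. This follows from $d-1\geq d/2$ for $d\geq2$.

\begin{te}\label{random}
There is $\kappa=\kappa(\gamma)>0$ with the following property. Fix $\rho>\gamma$ and $g\geq6$, and let $n\to\infty$ with $\rho\mid\gamma n$. Then almost all $(\gamma,\rho)$ regular Tanner graphs of girth at least $g$ satisfy
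\[
t(G)\geq\kappa n\rho^{-a/(a-2)}
\]
for all three algorithms, and have minimum distance at least $\kappa n\rho^{-\gamma/(\gamma-2)}$.
\end{te}

We first reduce decoding to a bound on the excess.

\begin{lema}\label{excess}
If $e(S)<a|S|/2$ whenever $1\leq|S|\leq s_0$, then all three algorithms correct every pattern of $t\leq s_0/2$ errors.
\end{lema}
\begin{IEEEproof}
Let $t\geq1$. Let $U$ consist of the variables that are ever corrupt or, for Gallager B, ever send a wrong message. Order $U$ by the first time this happens. Each member after the first $t$ has at least $b$ checks in common with earlier members. If $|U|\geq2t$, then the first $2t$ members have excess at least $bt\geq at$, contrary to the hypothesis. So $|U|<s_0$. It now suffices to show that a failure gives a nonempty $R\subseteq U$ with $e(R)\geq a|R|/2$.

For serial flipping, let $R$ be the final set of corrupt variables. Each of them has at least $a$ satisfied checks, and each such check has another neighbor in $R$.

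For parallel flipping, let $R$ be the set of variables that are corrupt infinitely often. A variable that is corrupt after a round either stayed corrupt with at least $a$ satisfied checks, or became corrupt with at least $b\geq a$ unsatisfied checks. Each of these checks had another corrupt neighbor, which lies in $R$ if the round is late enough.

For Gallager B, call an edge $(v,c)$ \emph{live} if $v$ sends a wrong message to $c$ infinitely often. Let $R$ be the set of variables with a live edge. Say that $c$ \emph{feeds} its neighbor $v$ if another variable has a live edge to $c$. If $(v,c)$ is live, then at least $\min(b,\gamma-b)=a-1$ checks other than $c$ feed $v$. So each $v\in R$ is fed by at least $a$ checks, or by $a-1$ checks to which its edges are not live. Let each check pay every $v\in R$ that it feeds the amount $1/2$ if the edge from $v$ is live, and $1$ otherwise. A check $c\in N(R)$ pays at most $d_R(c)-1$: a sole live neighbor is paid nothing, and if there are two or more, each is paid only $1/2$. Each $v\in R$ receives at least $\min(a/2,a-1)=a/2$.
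\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{random}]
Match the $\gamma n$ variable sockets to the check sockets uniformly at random. Expose the edges of a set $S$ of $s\leq n/(2\rho)$ variables one at a time. Each lands on a check that was already hit with probability at most $2\rho s/n$, and $e(S)$ counts these events. The expected number of sets of size $s$ with $e(S)\geq as/2$ is therefore at most
\[
\binom ns2^{\gamma s}\Big(\frac{2\rho s}{n}\Big)^{as/2}\leq\Big[e\,2^{\gamma}(2\rho)^{a/2}(s/n)^{a/2-1}\Big]^s .
\]
Let $s_0=3\kappa n\rho^{-a/(a-2)}$. For small $\kappa$ and $s\leq s_0$, the bracket is at most $\frac12(s/s_0)^{1/2}$. The sum over $s\leq s_0$ thus tends to zero.

The numbers of cycles of fixed lengths in this model are asymptotically independent Poisson variables (see \cite{wormald,dehghan}). So the graph is simple with girth at least $g$ with probability bounded away from zero, and we may condition on this event. Lemma \ref{excess} gives the first claim. The support $S$ of a codeword has $e(S)\geq\gamma|S|/2$, so the same calculation with $\gamma$ in place of $a$ gives the second.
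\end{IEEEproof}

\section{Kikuchi Graphs and Trapping Sets}\label{upper}
We state the main theorem and then prove it in four steps. We give a condition under which two patterns yield a trapping set, construct a random pattern, show that it meets the condition, and count.

\subsection{The Main Theorem}
\begin{te}\label{main}
Let $\gamma/2<b\leq\gamma-2$ and $a=\gamma+1-b$. For all $\epsilon>0$ and $0<\eta\leq1$ there are $\rho_0$ and $\Lambda$, depending only on $\gamma,\eta,\epsilon$, with the following property. Let $G$ be a $\gamma$-left regular Tanner graph with $n$ variables and no four-cycles. Suppose that its largest check degree is $\rho\geq\rho_0$ and its average check degree is at least $\eta\rho$. Then $G$ has a trapping set of size at most
\[
\Lambda\big(1+n\rho^{-a/(a-2)+\epsilon}\big).
\]
\end{te}

We may assume $\epsilon\leq1/(4\gamma^2)$. In this section the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma$ and $\eta$. The letter $z$ denotes a constant that may also depend on $\epsilon$ and may change at each occurrence. Limits and $o(\cdot)$ refer to $\rho\to\infty$, uniformly in $G$.

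Let $(\nu,k)=(1,a/2)$ if $a$ is even, and $(\nu,k)=(2,a-1)$ if $a$ is odd. In both cases $k-1=\nu(a/2-1)$. Put
\[
h=\lceil b/2\rceil,\qquad K=\rho^{\epsilon},\qquad D=K^{0.95},\qquad Q=\lceil1000\gamma/\epsilon\rceil,
\]
and define $p$, $r$ and $L$ by
\begin{equation}\label{defp}
\rho^{\nu}p^{k-1}=K,\qquad r=\lceil pm\rceil,\qquad L=Qr .
\end{equation}
Then $h\geq2$, $a\leq b\leq2h\leq\gamma$, and
\begin{equation}\label{small}
\rho^{-2}\leq p\leq K\rho^{-2/(a-2)},\qquad \rho p^{a/2-1}\leq K,\qquad K^{2\gamma}\big(p^{1/2}+\rho^{-1}\big)\to0 .
\end{equation}
The variables at a check of degree $\rho$ have no other check in common, so $m>\rho$. Also $\eta\rho m\leq\gamma n\leq\rho m$. It therefore suffices to find a trapping set of size at most $zr$.

\subsection{From Two Patterns to a Trapping Set}
Fix a set $F\subseteq C$. A variable is \emph{dangerous} if at least $b$ of its checks lie in $F$. For $\tau\subseteq F$, let $X(\tau)$ be the set of dangerous variables with at least $h$ checks in $\tau$.

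\begin{defn}\label{clean}
Let $A\subseteq V$, $\tau\subseteq F$ and $X=X(\tau)$. If $a<2h$, the pair $(A,\tau)$ is \emph{clean} when $X=\emptyset$. If $a=2h$, it is \emph{clean} when both of the following hold.
\begin{enumerate}
\item[(i)] Every $v\in A$ has at least $a$ checks outside $F\cup N(X)$.
\item[(ii)] If $w\notin A$ has $\alpha$ checks in $\tau$ and $j$ checks in $N(X\setminus\{w\})\setminus\tau$, then $\alpha\leq h$, and either $j=0$ or $2\alpha+j<2h$.
\end{enumerate}
The \emph{residue} of the pair is $\partial A+\tau$.
\end{defn}

Under the majority rule, the case $a=2h$ occurs exactly when $\gamma\equiv3\pmod4$.

\begin{lema}\label{collision}
If $(A,\tau)$ and $(A',\tau')$ are clean, have the same residue, and $A\neq A'$, then $G$ has a trapping set of size at most $(\gamma+1)|A+A'|$.
\end{lema}
\begin{IEEEproof}
Let $T=A+A'$, so that $\partial T=\tau+\tau'\subseteq F$. Suppose $a<2h$. A variable with $b$ checks in $\partial T$ would be dangerous and would have at least $h$ checks in $\tau$ or in $\tau'$. There is no such variable, so $T$ is a trapping set.

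Now let $a=b=2h$ and $U=X(\tau)\cap X(\tau')$. By (i), $U$ is disjoint from $A\cup A'$. Run serial bit flipping from $T$. We claim that only variables of $U$ are flipped. Otherwise let $w$ be the first flipped variable outside $U$. Just before this flip, all unsatisfied checks lie in $\tau\cup\tau'\cup N(U)$. By (i), a variable of $A\cup A'$ has at most $\gamma-a=b-1$ checks in this set. So $w\notin A\cup A'$.

Let $w$ have $\alpha$ checks in $\tau$, $\alpha'$ in $\tau'$, and $j$ in $N(U)\setminus(\tau\cup\tau')$. Then $\alpha+\alpha'+j\geq2h$, and by symmetry we may assume $\alpha'\leq\alpha\leq h$. If $j=0$, then $w$ is dangerous and $\alpha=\alpha'=h$, so $w\in U$. If $j\geq1$, then $2\alpha+j\geq2h$, which violates (ii) because $U\subseteq X(\tau)\setminus\{w\}$. This proves the claim.

The algorithm stops after at most $|\partial T|\leq\gamma|T|$ flips. The final set contains $T$ and leaves no variable unstable.
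\end{IEEEproof}

\subsection{A Random Pattern}
\begin{defn}
If $a$ is even, a \emph{move} is a variable together with two disjoint $k$-sets of its checks, the \emph{inputs} and the \emph{outputs}. If $a$ is odd, a \emph{move} is a pair of variables with a common check, the \emph{link}, together with two disjoint $k$-sets of their other checks, the inputs and the outputs. Each of these sets must contain $k/2$ checks of each variable. The inputs, outputs and link are the \emph{inner} checks of the move, and its remaining checks are \emph{outer}. The \emph{reverse} move exchanges inputs and outputs.
\end{defn}

A move $\mu$ has $\nu$ variables, each with $a$ inner and $b-1$ outer checks. We write $N(\mu)$ for the set of all its checks. Each check belongs to $O(\rho^\nu)$ moves. There are $\Omega(m\rho^\nu)$ moves in total, by the bound on the average degree and, for $\nu=2$, convexity.

The next lemma gives a pattern whose inner checks nearly cancel, which has many possible values, and whose small pieces obey the upper bounds that independent pieces would.

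\begin{lema}\label{pattern}
There is a random set of $L$ moves, no two with a variable in common, whose set of variables $A$ and set of outer checks $\tau_0$ have the following properties.
\begin{enumerate}
\item[(P1)] Each check of $\tau_0$ has exactly one neighbor in $A$, and $|\partial A+\tau_0|\leq20\gamma r$.
\item[(P2)] $\Pr(A=A_0)\leq(z/D)^L$ for every $A_0\subseteq V$.
\item[(P3)] Each $v\in A$ is assigned a connected subset of $A$ containing $v$, its \emph{cone}. Call a union of at most $3\gamma^2$ cones \emph{closed}. Closed sets have at most $s_1$ variables, for a constant $s_1=s_1(\gamma,\eta,\epsilon)$. There is a deterministic weight $\omega\geq0$ on the connected sets of at most $s_1+\gamma$ variables such that, for every set $S$ of at most $s_1$ variables with components $S_1,\dots,S_j$,
\[
\Pr(S\text{ is closed})\leq z\,\omega(S_1)\cdots\omega(S_j).
\]
\item[(P4)] The total weight is at most $zr$. The sets $S$ for which some variable outside $S$ has three checks in $N(S)$ have total weight at most $zr/\rho$. If $r\geq2$, then for each check $c$ the sets $S$ with $c\in N(S)$ have total weight at most $zp$. If $r=1$, then all closed sets are connected.
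\item[(P5)] If $a$ is even, then closed sets are forests and $\omega(S)=p\rho^{-|S|}$ for trees $S$.
\end{enumerate}
\end{lema}

The proof has two cases. When $a=3$, call a pair of checks \emph{heavy} if it is the input set of more than $D$ moves, and \emph{light} otherwise. Given two variables with a common check, form three disjoint pairs of their other checks, each with one check from either variable. Two of these pairs are of the same kind. So the two variables carry a move whose input and output sets are both light or both heavy. Hence one of the following cases applies.
\begin{itemize}
\item \emph{Case I.} Either $a\geq4$, and we call all moves \emph{admissible}; or $a=3$ and $\Omega(m\rho^2)$ moves have light input and output sets, and we call these moves admissible.
\item \emph{Case II.} $a=3$, and $\Omega(m\rho^2)$ moves have heavy input and output sets.
\end{itemize}
In Case I we have $pm\to\infty$. For $a\geq4$ this follows from $m>\rho$ and $p\geq K^{1/(k-1)}/\rho$. For $a=3$ there are at most $Dm^2$ admissible moves, so $pm=Km/\rho^2=\Omega(K/D)$.

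A \emph{state} is a subset $\sigma\subseteq C$. Let $\pi$ be the law of the state that contains each check independently with probability $p$. An admissible move $\mu$ is \emph{available} at $\sigma$ if $N(\mu)\cap\sigma$ is its set of inputs. Making the move replaces the inputs by the outputs. The new state has the same probability under $\pi$, and the reverse move is available there. The states and available moves form our Kikuchi graph. We first extract a well behaved part of it.

\begin{lema}\label{states}
In Case I there is a set $\Sigma$ of states of size at most $10\gamma r$, with $\pi(\Sigma)=\Omega(1)$, such that each $\sigma\in\Sigma$ has a set $M(\sigma)$ of $\Omega(Kr)$ available moves leading into $\Sigma$. Among the moves of $M(\sigma)$, at most $O(K)$ have a given input, at most $O(D)$ have two given inputs, and at most $O(D)$ contain a given check outside $\sigma$.
\end{lema}
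\begin{IEEEproof}
Fix an admissible move $\mu$ and condition $\pi$ on its being available, an event of probability at least $p^k/2$. The checks outside $N(\mu)$ remain independent, and the expected size of $\sigma$ is at most $k+pm\leq\gamma r$. Consider a move $\mu'$ that has a check in $N(\mu)$. Say that $\mu'$ \emph{touches} $\mu$ if there is just one such check and it is an input of $\mu'$. Otherwise say that $\mu'$ \emph{clashes} with $\mu$. The expected number of available moves that touch $\mu$ is $O(\rho^\nu p^{k-1})=O(K)$.

We claim that the expected number of available moves that clash with $\mu$ is $O(D)$. Those with a single check in $N(\mu)$ contribute $O(\rho^\nu p^k)=O(Kp)=o(1)$. If $a$ is even, the others use the variable of $\mu$, so there are $O(1)$ of them.

Let $a$ be odd. Only $O(\rho)$ moves have two checks in $N(\mu)$. Indeed, either one variable contains both checks and is determined by them, or the second variable is determined by the link and its own check in $N(\mu)$. Among these moves, those with at least $k/2$ inputs outside $N(\mu)$ contribute $O(\rho p^{k/2})=O(\sqrt{Kp})=o(1)$. Each remaining move has more than $k/2$ inputs in $N(\mu)$, including one on each variable. If $k\geq4$, then one variable has two of them. There are $O(1)$ choices for that variable, and then $O(1)$ for the other. If $k=2$, then such a move can be available only if it has the same inputs as $\mu$. That pair is light, so there are at most $D$ such moves. The claim follows.

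Call $(\sigma,\mu)$ \emph{typical} if $\mu$ is available at $\sigma$ and none of the three quantities above exceeds ten times the bound on its expectation. Keep $(\sigma,\mu)$ as an arc if both it and its reverse are typical, and give the arc weight $\pi(\sigma)$. By Markov's inequality an available move is kept with conditional probability at least $2/5$. So the arcs have total weight $W=\Omega(m\rho^\nu p^k)=\Omega(Kr)$. The three upper bounds in the lemma hold for the arcs at any state, since all moves counted by one bound touch or clash with any one of them, and in the last two bounds they clash.

Repeatedly delete a state with fewer than $W/4$ outgoing arcs, together with these arcs and their reverses. This removes weight at most $W/2$. Let $\Sigma$ be the set of remaining states and $M(\sigma)$ the set of remaining moves at $\sigma$. Then $|M(\sigma)|\geq W/4$. Also $|M(\sigma)|\leq|\sigma|\,O(K)=O(Kr)$, and so $\pi(\Sigma)=\Omega(1)$.
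\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{pattern} in Case I]
Draw $\sigma_0$ from $\pi$ conditioned on $\Sigma$. We make $L$ moves, in rounds of $\lfloor\delta r\rfloor$ moves, where $\delta=\delta(\gamma,\eta)>0$ is small. There are at most $R=\lceil2Q/\delta\rceil$ rounds. Put $\ell=3\gamma^2k^R$. The \emph{history graph} has the moves made so far as nodes, with one edge for each check that was output by one move and then used as an input by another. Its degrees are at most $2k$.

At the current state $\sigma$, choose uniformly among the moves of $M(\sigma)$ that obey three rules.
\begin{enumerate}
\item[(R1)] No input was output in the current round.
\item[(R2)] No check other than an input lies in $\sigma_0$ or belongs to an earlier move.
\item[(R3)] No two inputs were output by the same move, or by moves at distance at most $\ell$ in the history graph.
\end{enumerate}
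By Lemma \ref{states}, (R1) excludes $O(\delta Kr)$ moves. Rules (R2) and (R3) forbid at most $zr$ checks outside $\sigma$ and $zr$ pairs inside it, so they exclude at most $zrD=o(Kr)$ moves. For small $\delta$ there are thus $\Omega(Kr)$ choices at every step. Consequently, given $\sigma_0$, any $s$ specified moves are all made with probability at most
\begin{equation}\label{moves}
\big(L\cdot O(1/(Kr))\big)^s\leq(z/K)^s .
\end{equation}

By (R2), a check belongs to at most two moves. If it belongs to two, it is an output of the first and an input of the second. So the moves have no variable in common, and each outer check has one neighbor in $A$. If $\sigma_L$ is the final state, then $\partial A+\tau_0=\sigma_0+\sigma_L$. This gives (P1). A set of moves with variable set $A_0$ is specified by the role of each check at each variable, since the links determine the pairing. There are at most $z^L$ such sets, so (\ref{moves}) gives (P2).

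The parents of a move are the moves that output its inputs. Let the cone of $v$ consist of the variables of its move and of all ancestors of that move. By (R1) a cone comprises at most $k^R$ moves. A closed set thus comprises at most $\ell$ moves, and we take $s_1=2\ell$. The history graph has no cycle of length at most $\ell$, because the last move on it would violate (R3). Hence closed sets are forests.

Let $S$ be a forest with $j$ components and $\nu s\leq s_1$ variables. It can be divided into $s$ moves in at most $z$ ways. If $S$ is closed, then $s-j$ of the $ks$ inputs are outputs of these moves, and all the others lie in $\sigma_0$. Using $\pi(\Sigma)=\Omega(1)$, (\ref{moves}) and (\ref{defp}), we get
\[
\Pr(S\text{ is closed})\leq z\,p^{(k-1)s+j}K^{-s}=z\,p^j\rho^{-|S|}.
\]
So (P3) and (P5) hold with $\omega(S)=p\rho^{-|S|}$ for trees and $\omega=0$ otherwise.

It remains to prove (P4). For $s\leq s_1+\gamma$, at most $z\rho^s$ trees with $s$ variables contain a given check. This gives the bounds $zp$ and $zr$. Now suppose that $S$ is a tree with $s$ variables and that $w\notin S$ has checks $c_1,c_2,c_3$ in $N(S)$. Consider the smallest subtree containing these checks. It is a path, or it has three leaves and one branch node. No variable of $S$ is adjacent to two of the $c_i$. So in either case some leaf, say $c_3$, has a neighbor $u$ of degree two in the subtree.

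Enumerate $S$ by first building this subtree without $u$ and $c_3$. Then $c_1$ and $c_2$ determine $w$, there are at most $\gamma$ choices for $c_3$, and $u$ is determined by its two checks in the subtree. Finally add the rest of $S$. Every variable except $u$ costs a factor of at most $z\rho$, so there are at most $zm\rho^{s-1}$ such trees. Their total weight is at most $zr/\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{pattern} in Case II]
There are $O(m\rho^2/D)$ heavy pairs. Regard each move with heavy input and output sets as an arc between these pairs. Deleting pairs of small degree as above leaves $\Omega(m\rho^2)$ arcs, closed under reversal, with all outdegrees $\Omega(D)$. Choose a uniformly random arc and continue by the simple random walk until $Q$ moves have been made. This walk is stationary and reversible. In particular each move is uniformly distributed, and contains a given check with probability $O(1/m)$.

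Only $O(1)$ moves have two given inputs and contain a given third check. Indeed, the third check and one input determine one variable, and then the link and the other input determine the second. So the following holds with probability at least $1-z/D$, both for the walk and for its reverse:
\begin{quote}
$(*)$ If a variable has two checks in the moves preceding $\mu$, then it has no check in $\mu$ other than an input.
\end{quote}
Call the walk conditioned on this event a \emph{ladder}. Applying $(*)$ to the variables of earlier moves shows that every check of a move other than an input is new. So the variables of a ladder are distinct and connected, and its odd checks are its outer checks and four others.

No variable $w$ outside a ladder has three checks in it. Otherwise take a shortest run of consecutive moves containing three checks of $w$. The run has at least two moves, since one move contains at most two checks of $w$. Its first and last moves each contain a check of $w$ that lies in no other move of the run. A third check of $w$ lies in a move other than the last, or in a move other than the first. This contradicts $(*)$ for the walk or for its reverse.

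Now draw $r$ ladders in succession, conditioning each on having no check in common with the earlier ones. Each condition fails with probability at most $zr/m\leq z(p+1/m)=o(1)$, so imposing it at most doubles probabilities. Let $A$ be the union of the ladders, and let the cone of a variable be its ladder. Define $\omega(S)$ as $2r$ times the probability that one random ladder has variable set $S$. Then (P1) and (P3) hold. The three weights in (P4) are $2r$, zero and at most $zr/m$, and $r/m\leq2p$ when $r\geq2$.

Finally, a ladder has a given variable set with probability at most $zD^{1-Q}/(m\rho^2)$. The ladders are the components of $A$. Since $r\leq m$ and $D\leq\rho^2$,
\[
\Pr(A=A_0)\leq r!\,\Big(\frac{zD^{1-Q}}{m\rho^2}\Big)^r\leq(z/D)^L ,
\]
which is (P2).
\end{IEEEproof}

\subsection{Making the Pattern Clean}
Draw $A$ and $\tau_0$ from Lemma \ref{pattern}. Form $F$ from $\tau_0$ by adding each check outside $N(A)$ independently with probability
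\[
q=K^{-0.9/(\nu(b-1))}.
\]
No inner check lies in $F$, so no variable of $A$ is dangerous. We will remove a few checks from $\tau_0$ to obtain a clean pair.

A \emph{satellite} is a dangerous variable with exactly $h$ checks in $N(A)$. An \emph{extended set} is a set $S=S_0\cup Y$, where $S_0$ is closed and $Y$ is a set of satellites whose checks in $N(A)$ all lie in $N(S_0)$. If $a<2h$ we require $Y=\emptyset$. If $a=2h$ we require that $|Y|\leq2h$ and that $S$ is a forest. Since cones are connected, a union of components of an extended set is again extended.

Fix sets $Y\subseteq S$ that can occur in this way, and let $S_1,\dots,S_j$ be the components of $S$. Then
\begin{equation}\label{extended}
\Pr(S\setminus Y\text{ is closed})\leq zK^{|Y|}\omega(S_1)\cdots\omega(S_j).
\end{equation}
For $Y=\emptyset$ this is (P3). Otherwise $a=2h$ and $\rho p^{h-1}=K$. As $S$ is a forest, each satellite merges at least $h$ components when it is added. So $S\setminus Y$ has at least $j+(h-1)|Y|$ components. By (P3) and (P5) the probability is at most $zp^{j+(h-1)|Y|}\rho^{|Y|-|S|}$, which gives (\ref{extended}).

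\begin{defn}
Let $S=S_0\cup Y$ be extended, and let $w\notin S$ be a variable with a check in every component of $S$. The pair $(S,w)$ is \emph{bad} if one of the following holds.
\begin{enumerate}
\item[(B1)] $S$ has more than $a/2$ components.
\item[(B2)] $w$ has at least three checks in $N(S)$, and two of them lie in the same component.
\item[(B3)] $h=2$, $S$ is connected, $|Y|\leq1$, $w$ is a satellite, and $N(w)\cap N(S)=N(w)\cap N(A)$.
\end{enumerate}
Let $Z$ be the union of the sets $N(S)$ over all bad pairs, and let $\tau=\tau_0\setminus Z$.
\end{defn}

\begin{lema}\label{rare}
With probability $1-o(1)$ we have $|Z|\leq r$.
\end{lema}
\begin{IEEEproof}
Each bad pair contributes at most $z$ checks. By Markov's inequality it suffices to show that the expected number of bad pairs is $o(r)$. We sum (\ref{extended}), using (P4) and $|Y|\leq\gamma$. The set $S$ has at most $\gamma$ components. Once $w$ is known, summing over a component that contains a check of $w$ gives a factor of at most $zp$. We use this only when $S$ has two or more components, which requires $r\geq2$.

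For (B1), choose $w$ first. There are at least $(a+1)/2$ components, so the expected number is at most
\[
zK^\gamma np^{(a+1)/2}\leq zK^\gamma(pm)(\rho p^{a/2-1})p^{1/2}\leq zrK^{\gamma+1}p^{1/2}.
\]

For (B2), first choose a component containing two checks of $w$. This leaves at most $z$ choices for $w$. Either that component contains three checks of $w$, or there is another component. The expected number is at most $zK^\gamma(r/\rho+rp)$. By (\ref{small}), this bound and the previous one are $o(r)$.

For (B3), again $S$ leaves at most $z$ choices for $w$. Given $A$ and $\tau_0$, a variable with exactly two checks in $N(A)$ is dangerous only if at least $b-2$ of its other checks were added to $F$. This has probability at most $zq^{b-2}$. So the pairs with $Y=\emptyset$ contribute at most $zrq=o(r)$. If $Y=\{u\}$, then $a=b=4$ and $q=K^{-0.3}$. By (B3), $u$ and $w$ have no common check outside $N(A)$, so they are dangerous independently. These pairs contribute at most $zrKq^4=zrK^{-0.2}=o(r)$.
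\end{IEEEproof}

\begin{lema}\label{isclean}
The pair $(A,\tau)$ is always clean.
\end{lema}
\begin{IEEEproof}
For an extended set $S$ and $w\notin S$, let $S_w$ be the union of the components of $S$ that contain a check of $w$. We use three observations.
\begin{itemize}
\item If $N(S_w)$ meets $\tau$, then $(S_w,w)$ is not bad.
\item If $w$ has at least $h+1$ checks in $N(S)$, then $(S_w,w)$ is bad by (B1) or (B2), since $h+1>a/2$ and $h+1\geq3$.
\item Any set of at most $3\gamma^2$ checks of $N(A)$ lies in $N(S_0)$ for some closed set $S_0$.
\end{itemize}
Together they show that a variable $w\notin A$ with a check in $\tau$ has at most $h$ checks in $N(A)$. Hence every $u\in X=X(\tau)$ is a satellite whose $h$ checks in $N(A)$ all lie in $\tau$.

Suppose $a<2h$ and $u\in X$. Take a closed set $S$ whose neighborhood contains these $h$ checks. If they lie in different components, then $(S_u,u)$ satisfies (B1). If not, it satisfies (B2) when $h\geq3$ and (B3) when $h=2$. This contradicts the first observation, so $X=\emptyset$.

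Now let $a=2h$. The $a$ inner checks of a variable of $A$ lie outside $F\cup N(X)$, which is (i). We have also shown that $\alpha\leq h$ in (ii). Suppose that some $w\notin A$ has $j\geq1$ and $2\alpha+j\geq2h$. Let $y=\max(1,2h-2\alpha)$, so that $y\leq j$ and $\alpha+y\geq h+1$. Choose $y$ checks of $w$ in $N(X\setminus\{w\})\setminus\tau$, and for each of them a neighbor $u_i\in X\setminus\{w\}$. The $u_i$ are distinct, because $G$ has no four-cycles. The variables $w,u_1,\dots,u_y$ have at most $h+2h^2\leq3\gamma^2$ checks in $\tau$. Let $S_0$ be a closed set whose neighborhood contains these checks. It is a forest by (P5).

We will find $Y\subseteq\{u_1,\dots,u_y\}$ such that $S=S_0\cup Y$ is a forest and $\alpha+|Y|\geq h+1$. Then $S$ is extended, and $(S_w,w)$ is bad by the second observation. But $S_w$ contains the nonempty set $Y$, so $N(S_w)$ meets $\tau$. This contradiction will prove (ii).

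Add the $u_i$ to $S_0$ one at a time. Let $S$ be the current extended set and $u$ the next variable. The pair $(S_u,u)$ is not bad, by the first observation. If $h\geq3$, the failure of (B2) shows that the checks of $u$ in $N(S)$ lie in different components. So $S\cup\{u\}$ is a forest, and all $y$ variables can be added.

Let $h=2$. By the second observation, the only checks of $u$ in $N(S)$ are its two checks in $\tau$. We may therefore regard each $u_i$ as an edge of a multigraph on the components of $S_0$, and any set of these edges without a cycle can be added. The failure of (B3) shows that neither the first nor the second edge added can close a cycle, in any order. So the multigraph has no loops or parallel edges. If $\alpha\geq1$, then $y\leq2$ and we add all the edges. If $\alpha=0$, then $y=4$. A simple graph with four edges contains three edges without a cycle, and we add those.
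\end{IEEEproof}

\subsection{Counting the Patterns}
\begin{IEEEproof}[Proof of Theorem \ref{main}]
For $F_0\subseteq C$, let $\mathcal A(F_0)$ be the family of sets of $\nu L$ variables that belong to a pair which is clean with respect to $F_0$ and has a residue of size at most $21\gamma r$. By (P1) and Lemmas \ref{rare} and \ref{isclean}, $A\in\mathcal A(F)$ with probability at least $1/2$.

Let $\pi_q$ be the law of a random subset of $C$ that contains each check independently with probability $q$. We have $|\tau_0|=\nu(b-1)L$ and $|N(A)|\leq2\gamma L$. So, given the moves, the probability that $F=F_0$ is at most
\[
\pi_q(F_0)\,q^{-|\tau_0|}(1-q)^{-|N(A)|}\leq\pi_q(F_0)\,(zK^{0.9})^L .
\]
With (P2) this gives
\[
\frac12\leq\sum_{F_0}\pi_q(F_0)\,|\mathcal A(F_0)|\,(zK^{-0.05})^L .
\]
Since $L=Qr$ and $K^{0.05Q}\geq\rho^{50\gamma}$, some $F_0$ satisfies $|\mathcal A(F_0)|\geq(\rho^{50\gamma}/z)^r$. On the other hand, the number of possible residues is
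\[
\sum_{i\leq21\gamma r}\binom mi\leq p^{-21\gamma r}(1+p)^m\leq(e\rho^{42\gamma})^r .
\]
For large $\rho$, two distinct members of $\mathcal A(F_0)$ therefore belong to clean pairs with the same residue. Lemma \ref{collision} gives a trapping set of size at most $4(\gamma+1)Qr$. Finally,
\[
r\leq1+pm\leq1+(\gamma/\eta)\,n\rho^{-a/(a-2)+\epsilon},
\]
which completes the proof.
\end{IEEEproof}

Theorems \ref{random} and \ref{main} together determine the optimal exponent.

\begin{cor}
Fix $\gamma\geq5$, a threshold $b$ with $\gamma/2<b\leq\gamma-2$, a girth $g\geq6$, and one of the three algorithms. Let $t^*(n,\rho)$ be the maximum of $t(G)$ over all $(\gamma,\rho)$ regular Tanner graphs with $n$ variables and girth at least $g$. Then, with $a=\gamma+1-b$,
\[
\limsup_{n\to\infty}\frac{t^*(n,\rho)}{n}=\rho^{-a/(a-2)+o(1)}\qquad\text{as }\rho\to\infty .
\]
\end{cor}

\section{Discussion}\label{discussion}
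The cage graphs in \cite{source} have degree $\lceil\gamma/2\rceil$, which suggests that bit flipping makes use of only half the column weight. Our results confirm this, at the level of exponents, for all regular codes without four-cycles. Under the majority rule, the best correctable fraction at column weight $\gamma$ has the exponent of the relative distance of a random code of column weight $\lceil\gamma/2\rceil$. This exponent is $3$ for $\gamma=5,6$, it is $2$ for $\gamma=7,8$, and it is $5/3$ for $\gamma=9,10$. Since Theorem \ref{main} produces a fixed point, its bound also applies to any schedule, deterministic or random, that flips only variables with more unsatisfied than satisfied checks. It does not apply to decoders that flip on ties, make uphill moves or use soft information.

The theorem is asymptotic. The value of $\rho_0$ given by the proof is very large, so it yields no numerical bound for short codes. For layered graphs the hypergraph Moore bound replaces $\rho^\epsilon$ by $\log\rho$, and we do not know whether this is possible in general. We also leave open graphs with four-cycles and graphs whose largest check degree is far above the average.

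\end{document}
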